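# A Sharp Step-Size Threshold for False Attractors in Cumulant Networks for Blind Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a network that cancels pairwise cross-cumulants of order $r\ge3$, without whitening, can be attracted to a state in which the sources are still mixed. The mixture is square, the cumulants are exact, and the source cumulant tensor is diagonal with nonzero diagonal. For a scale-free crossed learning rule with step size $\eta$, the answer has a sharp threshold. If $\eta\ge 2/r$, no mixed equilibrium is exponentially stable, for any number of sources. If $\eta<2/r$ and there are enough sources (31 when $r=3$), a projective plane gives one that is. The separating equilibria are exponentially stable for all $0<\eta<2$. For the feedback form of the rule with $\eta=1$, almost every orbit either separates the sources or degenerates to a singular network.

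**Key words and phrases:** Neural Networks, Blind Identification, Cumulants, Spurious Attractors, Projective Planes.

## 1 Introduction

Consider the identification problem

$$x=As+\nu,\qquad y=Px, \tag{1}$$

where $A\in\mathbf R^{n\times n}$ is unknown and nonsingular, and $\nu$ is Gaussian noise. The weights $P$ are to be trained until $C=PA$ is *monomial*, that is, a scaled permutation matrix.

Chen and Chen [1] gave two guarantees for $n=2$. First, the conditions $E(y_1^2y_2)=E(y_1y_2^2)=0$ force separation, so their gradient algorithm ALGO-A has no false nonsingular zero. Second, their fourth-order conditions do have "bad" solutions, but the wiring of the learning rule can make these unstable. For sources of large kurtosis this is done by ALGO-B2, which is *crossed*: the weight from input $i$ to output $k$ is driven by $E(y_i^3y_k)$. The general case was deferred in [1].

We ask whether a crossed rule can keep all bad equilibria unstable when there are many sources. It can, but only if its steps are large. The critical step size is exactly $2/r$. For smaller steps, finite projective planes produce attractors in which every output is thoroughly mixed. At order three, with enough sources and small steps, these planes attract every smooth pairwise rewiring of the rule that has exponentially stable separating equilibria.

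The closest earlier work is that of Cruces, Castedo and Cichocki [2]. They introduced an equivariant crossed cumulant rule and proved local convergence at the separating solutions. Our rule is a variant that leaves the output scales untrained, as in [1] and [3]. This change matters: the rule of [2] is stable at the separating solutions only for $\eta<2/r$, which is precisely the range in which our false attractors are stable. Singh and Solomonik [4] proved local superlinear convergence for an alternating relative of the case $\eta=1$. Two-source stability was analyzed in [5]. Pairwise cumulant conditions are treated after whitening in [6], and spurious fixed points of one-unit algorithms in [7]. We know of no earlier result that determines, for all $n$, the step sizes at which these whitening-free rules have bad stable equilibria.

Three ideas are borrowed. Two-valued matrices built on projective planes were used in [8] to study the 1-norm on the orthogonal group. Escape from unwanted minima by large steps has been studied for gradient descent [9]. The passage from instability to almost sure avoidance follows [10].

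## 2 Main Results

### 2.1 Model Assumptions

Fix $r\ge3$ and put $p=r-1$.

**A1:** The sources have zero mean and finite moments of order $r$. Their cumulant tensor of order $r$ is diagonal, with nonzero diagonal entries $\kappa_1,\dots,\kappa_n$.

**A2:** The noise is zero-mean Gaussian and independent of the sources.

For $r=3$ this is Model A of [1]. After rescaling the sources we may assume $\kappa_j=\pm1$, and $\kappa_j=1$ when $r$ is odd. All cumulants below are population values. Put

$$K_{ik}=\operatorname{cum}(y_i,\dots,y_i,y_k)=\sum_j\kappa_jc_{ij}^{\,p}c_{kj},\qquad R_{ki}=\frac{K_{ik}}{K_{ii}}\ \ (k\ne i),\qquad R_{ii}=0. \tag{2}$$

Replacing $C$ by $DC$, with $D$ diagonal, replaces $R$ by $DRD^{-1}$. We therefore identify nonsingular matrices that differ by a scaling of their rows, and call the resulting manifold $\mathcal M$.

An *equilibrium* is a point at which $K$ is diagonal and nonsingular. It is *good* if $C$ is monomial, and *bad* otherwise.

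Let $\mathcal X$ be the space of matrices with zero diagonal. Near an equilibrium $C$, the map $X\mapsto(I+X)C$, $X\in\mathcal X$, is a chart of $\mathcal M$. Define the linear operator $L$ on $\mathcal X$ by

$$R\big((I+X)C\big)=LX+O(|X|^2).$$

### 2.2 Theoretical Results

The following two theorems locate the spectrum of $L$.

**Theorem 1.** *At a good equilibrium, $L=I$. At every bad equilibrium, $r$ is an eigenvalue of $L$.*

**Theorem 2.** *Suppose that there is a projective plane of order $q$, where $q\ge5$ if $r=3$ and $q\ge2r$ if $r\ge4$. Suppose also that $v=q^2+q+1$ of the $\kappa_j$ have the same sign. Then there is a bad equilibrium at which every eigenvalue $\mu$ of $L$ satisfies*

$$\mu\neq0,\qquad |\mu|^2\le r\operatorname{Re}\mu. \tag{3}$$

*Each of $v$ outputs then contains all $v$ of these sources, and $q+1$ of them share the largest gain.*

Planes exist for every prime power $q$. Hence the hypotheses hold for $r=3$ whenever $n\ge31$, and for $r=4$ whenever 73 kurtoses have the same sign. Taking for $q$ a power of 2 in $[2r,4r)$, they hold for any $r$ and any signs whenever $n\ge32r^2$.

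### 2.3 Algorithm Design

**Algorithm ALGO-C** (step size $\eta>0$):

Step 1: Choose a nonsingular initial matrix $P$.

Step 2: Compute $R$ from the outputs $y=Px$ by (2).

Step 3: Update the weights, using throughout one of the two forms

$$P\leftarrow(I-\eta R)P\quad\text{(feedforward)},\qquad P\leftarrow(I+\eta R)^{-1}P\quad\text{(feedback)}. \tag{4}$$

Step 4: Rescale the rows of $P$ in any convenient way, and return to Step 2.

Each form is a rational map of $\mathcal M$ whose fixed points are the equilibria. A fixed point is *exponentially stable* if the derivative there has spectral radius less than 1. Our main result is the following.

**Theorem 3.** *Assume A1 and A2. For either form of ALGO-C:*

*(a) The good equilibria are exponentially stable exactly when $0<\eta<2$.*

*(b) If $\eta\ge2/r$, no bad equilibrium is exponentially stable, whatever the value of $n$.*

*(c) Under the hypotheses of Theorem 2, there is a bad equilibrium that is exponentially stable for every $0<\eta<2/r$.*

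*(d) If $\eta>2/r$, and $\eta\ne1$ in the feedforward case, the initial matrices whose orbits converge to a bad equilibrium form a set of measure zero.*

In [1] the remedy for bad equilibria is a change of wiring. At order three this cannot replace large steps. Let $r=3$, and normalize the outputs before each step so that $E(y_i^3)=1$. Consider the rule

$$P\leftarrow(I-\eta G)P,\qquad G_{ki}=\phi\big(E(y_i^2y_k),\,E(y_k^2y_i)\big)\ \ (k\neq i),\qquad G_{ii}=0. \tag{5}$$

Here $\phi$ is smooth, $\phi(0,0)=0$ and $\nabla\phi(0,0)=(a,b)$.

**Theorem 4.** *The good equilibria of (5) are exponentially stable for small $\eta$ if and only if $a>|b|$. In that case, for every sufficiently large $n$, some bad equilibrium is also exponentially stable for all sufficiently small $\eta$.*

The same planes trap the existing algorithms.

**Corollary 5.**

*(a) Let $r=3$ and $n\ge31$. Consider the $n$-source form of ALGO-A, namely gradient descent on $\sum_{i\ne k}\{E(y_i^2y_k)\}^2$ over matrices $P$ with unit diagonal. For every nonsingular $A$ it has a non-separating zero that is exponentially stable for small steps.*

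*(b) Consider the $n$-source form of ALGO-B2, namely $P_{ki}\leftarrow P_{ki}-E(y_i^3y_k)$ for $k\ne i$, with unit diagonal. Take 73 independent, identically distributed symmetric sources with fourth cumulant 1 and sufficiently small variance, and no noise. For a nonempty open set of matrices $A$, this rule has a non-separating exponentially stable fixed point.*

*(c) Consider the rule $P\leftarrow P-\eta(K^t\Sigma-I)P$ of [2], where $\Sigma=\operatorname{diag}(\operatorname{sgn}K_{ii})$. Under the hypotheses of Theorem 2, it has a non-separating exponentially stable fixed point at every step size for which its separating fixed points are exponentially stable.*

Theorem 3 does not exclude attracting cycles. For one step size we can exclude them.

**Theorem 6.** *Assume A1 and A2, and take the feedback form with $\eta=1$. For almost every initial matrix, the orbit $C(t)$ is defined for all $t$, and for all large $t$,*

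$$\Big|\log\big|c_{ij}(t)/c_{il}(t)\big|\Big|\ge p^t/t^2\qquad\text{for all } i \text{ and all } j\ne l. \tag{6}$$

*Thus each output is dominated by a single source, which may depend on $t$. Moreover, the orbit either converges to a good equilibrium, or eventually leaves every compact subset of $\mathcal M$.*

The second alternative does occur, so this is not a global convergence theorem. We also do not determine the least $n$ for which a false attractor exists.

## 3 Proofs

### 3.1 Proof of Theorem 1

Let $C$ be an equilibrium. Define operators on $\mathcal X$ by $SX=X^t$ and

$$(HX)_{ik}=\sum_{m\ne i}X_{im}\tau^i_{mk},\qquad \tau^i_{mk}=\frac1{K_{ii}}\sum_j\kappa_jc_{ij}^{\,p-1}c_{mj}c_{kj}\qquad(k\ne i).$$

Under $C\to(I+X)C$, the first variation of $K_{ik}$, $k\ne i$, is $K_{ii}\{X_{ki}+p(HX)_{ik}\}$. Since $K_{ik}=0$, the denominator in (2) contributes nothing to first order. Hence

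$$L=I+pN,\qquad N=SH. \tag{7}$$

If $C$ is monomial, then $H=0$ and $L=I$.

Now let $B=(c_{ij}^{\,p})$ and $\mathcal K=\operatorname{diag}(\kappa_j)$. Then $K=B\mathcal KC^t$ is diagonal, so $\mathcal KB^t=C^{-1}K$. Take a diagonal matrix $\Lambda$ with distinct diagonal entries, and put $C_\epsilon=C(I+\epsilon\Lambda)$. Then

$$K_\epsilon^t=C(I+\epsilon\Lambda)^r\,\mathcal KB^t=C(I+\epsilon\Lambda)^rC^{-1}K .$$

Let $X$ be the off-diagonal part of $C\Lambda C^{-1}$. The last formula gives $R(C_\epsilon)=r\epsilon X+O(\epsilon^2)$. On the other hand, $C_\epsilon=(I+\epsilon C\Lambda C^{-1})C$ has chart coordinate $\epsilon X+O(\epsilon^2)$. Therefore $LX=rX$.

If $X=0$, every row of $C$ is a left eigenvector of $\Lambda$, and $C$ is monomial. So $X\neq0$ at a bad equilibrium. ∎

### 3.2 Proof of Theorem 2

It suffices to treat $n=v$ with all $\kappa_j=1$. A common sign of the $\kappa_j$ cancels in $\tau$. If $n>v$, we take the direct sum of the matrix below with an identity matrix. Then $H$ is unchanged on the $v\times v$ block and vanishes on the other coordinates, which contribute only the eigenvalue $\mu=1$.

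*Step 1: the equilibrium.* Index the outputs by the points of the plane, and the sources by its lines. Write $\ell_{ik}$ for the line through distinct points $i,k$. Put

$$c_{i\ell}=1\ \text{ if } i\in\ell,\qquad c_{i\ell}=z\ \text{ if } i\notin\ell .$$

Counting lines gives, for $i\ne k$ and $j\ge1$,

$$f_j:=\sum_\ell c_{i\ell}^{\,j}c_{k\ell}=1+qz+qz^j+(q^2-q)z^{j+1}=(1+qz)\big(1+(q-1)z^j\big)+z^j,$$

$$g_j:=\sum_\ell c_{i\ell}^{\,j+1}=q+1+q^2z^{j+1}=f_j+q(1-z)(1-z^j).$$

We have $f_p=1$ at $z=0$, and $f_p=z<0$ at $z=-1/(q-1)$. Choose a root $z=-w$ of $f_p$ with $0<w<1/(q-1)$. Then

$$K=dI,\qquad d=q(1-z)(1-z^p)>0 .$$

Since $K=BC^t$, the matrix $C$ is nonsingular. It is a bad equilibrium with the stated gains.

*Step 2: the operator $H$.* Give $\mathcal X$ the Frobenius inner product. Let $\Pi_0$ replace each off-diagonal entry by the mean of the off-diagonal entries in its row, and let

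$$(\Pi X)_{ik}=\frac1q\sum_{m\in\ell_{ik}\setminus\{i\}}X_{im}.$$

These are orthogonal projections, and $\Pi\Pi_0=\Pi_0$. We claim that

$$H=h_0\Pi_0+h_1(\Pi-\Pi_0)+h_2(I-\Pi), \tag{8}$$

where

$$h_0=\frac{f_{p-1}}{g_{p-1}},\qquad h_1=\frac{1-z}{1-z^p},\qquad h_2=z^{p-1}h_1 .$$

The operator $H$ acts on each row separately. Fix the row $i$.

Let $c$ be the common column sum of $C$. Applying $BC^t=dI$ to the all-ones vector gives $cg_{p-1}=d$. For $k\neq i$ we have $\tau^i_{ik}=K_{ik}/d=0$, so $\sum_{m\ne i}\tau^i_{mk}=cf_{p-1}/d=h_0$. This proves (8) on constant rows.

Next let $\xi$ be a row with $\xi_i=0$ and $\sum_m\xi_m=0$. Write $\xi(\ell)=\sum_{m\in\ell}\xi_m$. For $k\neq i$,

$$\sum_m\xi_mc_{m\ell}=(1-z)\xi(\ell),\qquad \sum_\ell c_{k\ell}\,\xi(\ell)=(1-z)q\xi_k,\qquad \sum_{\ell\ni i}c_{k\ell}\,\xi(\ell)=(1-z)\xi(\ell_{ik}).$$

Since $c_{i\ell}^{\,p-1}=z^{p-1}+(1-z^{p-1})\mathbf 1_{i\in\ell}$, we obtain

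$$\sum_m\xi_m\tau^i_{mk}=h_1\Big\{z^{p-1}\xi_k+(1-z^{p-1})\,\xi(\ell_{ik})/q\Big\}.$$

This proves (8).

*Step 3: invariant subspaces.* Let $\mathcal X_0$ consist of the matrices whose off-diagonal entries are all equal. On it, $S=I$ and $N=h_0I$.

For a function $u$ on the points with $\sum u_i=0$, put

$$U_{ik}=u_i,\qquad V_{ik}=u_k,\qquad W_{ik}=\sum_{m\in\ell_{ik}}u_m\qquad(i\ne k).$$

Let $\mathcal X_1$ be the span of all these matrices. The operator $S$ exchanges $U$ and $V$ and fixes $W$. Further,

$$\Pi U=\Pi_0U=U,\quad \Pi V=\frac{W-U}q,\quad \Pi W=W,\quad \Pi_0V=-\frac U{q(q+1)},\quad \Pi_0W=\frac{qU}{q+1}.$$

With $\beta=(h_1-h_2)/q$, it follows that

$$\begin{aligned}NU&=h_0V,\\ NV&=h_2U+\beta(W-V)+\frac{h_1-h_0}{q(q+1)}V,\\ NW&=h_1W-\frac{q(h_1-h_0)}{q+1}V .\end{aligned} \tag{9}$$

Every eigenvalue of $N$ on $\mathcal X_1$ is an eigenvalue of this $3\times3$ matrix. Its determinant is $-h_0h_1h_2$, and its trace is $1+\sigma$, where

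$$\sigma=\frac{qh_1}{q+1}-1+\frac{h_2}q-\frac{h_0}{q(q+1)} .$$

Let $\mathcal X_2$ be the orthogonal complement of $\mathcal X_0+\mathcal X_1$. It is invariant under the symmetric operators $S$, $\Pi$ and $\Pi_0$. Its elements have zero row sums, so $\Pi_0=0$ on it. The incidence matrix of the plane is nonsingular, so $\mathcal X_0+\mathcal X_1$ contains every matrix whose entries depend only on $\ell_{ik}$. Hence the elements of $\mathcal X_2$ also sum to zero over the ordered pairs of points of each line.

Let $F=\Pi\mathcal X_2$. An element of $F$ has the form $X_{ik}=\psi(i,\ell_{ik})$, with $\sum_{i\in\ell}\psi(i,\ell)=0$ for each $\ell$. Therefore $\Pi SX=-X/q$, and

$$NX=h_1SX,\qquad N(SX)=h_2X-\beta SX\qquad(X\in F). \tag{10}$$

So the eigenvalues of $N$ on $F+SF$ satisfy

$$\lambda^2+\beta\lambda-h_1h_2=0. \tag{11}$$

On the orthogonal complement of $F+SF$ in $\mathcal X_2$, we have $\Pi=0$ and $N=h_2S$. The eigenvalues there are $\pm h_2$.

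*Step 4: estimates.* Put $\delta=1/(q-2)\le1/3$. Then $w/(1-w)<\delta$ and $1+2\delta=q\delta$. Since $|z^p|\le w^2$,

$$1\le h_1\le\frac1{1-w}<1+\delta,\qquad |h_2|<\delta^{p-1},\qquad 0<\beta<\delta .$$

From $f_p=0$ and $(q-1)w^p<w$ we get $|1+qz|\le w^p/(1-w)$. Also $|1+(q-1)z^{p-1}|\le2$. Hence

$$|f_{p-1}|\le w^{p-1}\Big(1+\frac{2w}{1-w}\Big)<q\delta^2 .$$

We have $g_{p-1}\ge q$. This is clear for even $p$, and for odd $p$ it follows from $q^2w^3<1$. Thus $|h_0|<\delta^2$.

The number $qh_1/(q+1)-1$ lies between $-1/(q+1)$ and $2\delta/(q+1)$. Therefore

$$|\sigma|\le\frac1{q+1}+\frac\delta q+\frac{\delta^2}{q(q+1)}<\frac{1+3\delta}{q+1}=\delta .$$

*Step 5: the spectrum.* Condition (3) describes the closed disc with diameter $[0,r]$, with the origin removed. So $\mu=1+p\lambda$ satisfies (3) if $\lambda=1$ or $|\lambda|<1/p$. Our hypotheses give $3\delta/2\le1/p$ in all cases, and $2\delta\le1/p$ when $p\ge3$. In particular, the eigenvalues $h_0$ and $\pm h_2$ have modulus less than $1/p$.

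Consider (11) with $p\ge3$. A root with $|\lambda|\ge2\delta$ would give

$$2\delta^2\le|\lambda|(|\lambda|-\beta)\le|h_1h_2|<(1+\delta)\delta^2,$$

which is impossible. So $|\lambda|<1/p$.

Consider (11) with $p=2$. Put $\gamma=-h_1h_2=w/(1-w)^2$. The equation $f_2=0$ forces $1+qz<0$. Hence $\gamma>w>1/q>\beta^2/4$, and the roots are not real. Also $w<2/9$. For $q\ge6$ this is immediate. For $q=5$, the polynomial $f_2=1+5z+5z^2+20z^3$ is increasing, and it is negative at $-2/9$. Consequently $4\gamma+\beta<72/49+1/3<2$, and $\mu=1+2\lambda$ satisfies

$$|\mu|^2=1-2\beta+4\gamma<3(1-\beta)=3\operatorname{Re}\mu .$$

None of the eigenvalues considered so far equals 1. By Theorem 1 and (7), the matrix (9) must therefore have the eigenvalue 1. Its other two eigenvalues solve $\lambda^2-\sigma\lambda-h_0h_1h_2=0$. A root with $|\lambda|\ge3\delta/2$ would give $3\delta^2/4<\delta^3(1+\delta)$, which is false for $\delta\le1/3$. So these roots satisfy $|\lambda|<1/p$. All eigenvalues of $L$ now satisfy (3). ∎

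### 3.3 Proof of Theorem 3

In the chart at an equilibrium, both forms of (4) read $X\mapsto X-\eta LX+O(|X|^2)$. By Theorem 1, the derivative is $(1-\eta)I$ at a good equilibrium, and it has the eigenvalue $1-r\eta$ at a bad one. This proves (a) and (b).

If (3) holds, then $\operatorname{Re}\mu>0$, and for $0<\eta<2/r$,

$$|1-\eta\mu|^2\le1-\eta(2-r\eta)\operatorname{Re}\mu<1 .$$

This proves (c).

For (d), we first show that preimages of null sets are null. The map is rational, so it suffices that its Jacobian determinant is not identically zero. For $\eta\ne1$, the determinant is nonzero at a good equilibrium. For the feedback form with $\eta=1$, we have $I+R=C\mathcal KB^t\operatorname{diag}(K_{ii})^{-1}$. Up to row scaling, the map is then

$$\Phi(C)=(B^t)^{-1}\mathcal K,\qquad B=(c_{ij}^{\,p}). \tag{12}$$

This is a local diffeomorphism wherever $B$ is nonsingular and has no zero entry.

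Now let $J$ be the derivative at a bad equilibrium. Split $\mathcal X=E_u\oplus E_c$ according to the eigenvalues of $J$ of modulus greater than 1 and at most 1. Since $\eta>2/r$, we have $E_u\ne0$. Choose norms and numbers $1<\alpha'<\alpha$ such that $J$ expands $E_u$ by at least $\alpha$, and has norm at most $\alpha'$ on $E_c$. Use the maximum of these two norms on $\mathcal X$.

On a small closed ball, the nonlinear part of the map has Lipschitz constant $\epsilon<(\alpha-\alpha')/2$. Suppose that the difference $\Delta$ of two points of the ball satisfies $|\Delta_c|\le|\Delta_u|$. Then so does the difference of their images, and $|\Delta_u|$ grows by a factor of at least $\alpha-\epsilon>1$. Hence the closed set of points whose orbits remain in the ball meets each translate of $E_u$ at most once. By Fubini's theorem, this set is null.

The interiors of countably many such balls cover all bad equilibria. An orbit converging to a bad equilibrium eventually remains in one of these balls. Its initial point therefore lies in a countable union of preimages of null sets. ∎

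### 3.4 Proofs of Theorem 4 and Corollary 5

*Theorem 4.* The derivative of (5) at an equilibrium is $I-\eta ML$, where $M=aI+bS$. At a good equilibrium, $ML=M$ has the eigenvalues $a\pm b$. This gives the first assertion.

Assume $a>|b|$, and take the equilibrium of Theorem 2. It suffices to show that, for large $q$, all eigenvalues of $ML$ have positive real part. The subspaces in Step 3 are invariant under $S$, and hence under $ML$. As $q\to\infty$, we have $h_1\to1$ and $h_0,h_2,\beta\to0$.

- On $\mathcal X_0$, and on the complement of $F+SF$ in $\mathcal X_2$, the eigenvalues tend to $a+b$ or $a-b$. On the additional coordinates present when $n>v$, they equal $a\pm b$.
- The matrix (9) tends to the map $U\mapsto0$, $V\mapsto0$, $W\mapsto W-V$. The limiting eigenvalues of $ML$ are $a+b$, $a-b$ and $3(a+b)$.
- By (10), the matrix of $ML$ on the pair $X,SX$ tends to
$$\begin{pmatrix}a+2b&b\\2a+b&a\end{pmatrix}.$$
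Its trace $2(a+b)$ and its determinant $a^2-b^2$ are positive.

These blocks have size at most 3, so continuity of eigenvalues completes the proof. ∎

*Corollary 5(a).* Let $C$ be the equilibrium of Theorem 2. Permute the outputs so that $CA^{-1}$ has no zero on its diagonal. The matrices $P$ with unit diagonal then form a chart of $\mathcal M$ near $C$. Since $L$ is nonsingular, the residuals $E(y_i^2y_k)=K_{ii}R_{ki}$ vanish at $C$ and have a nonsingular Jacobian there. So the cost has a positive definite Hessian at this zero.

*(b).* If the sources have variance $\theta$, then

$$E(y_i^3y_k)=K_{ik}+3\theta^2(CC^t)_{ii}(CC^t)_{ik}.$$

The rule thus depends polynomially on $(\theta,A)$. Let $A$ be the matrix of Theorem 2 with $r=4$ and $q=8$, scaled so that $K=I/4$ at $P=I$. At the formal value $\theta=0$, the point $P=I$ is fixed, with derivative $I-L/4$. This has spectral radius less than 1, because $1/4<2/r$. By the implicit function theorem, a nearby exponentially stable fixed point exists for small $\theta>0$ and nearby $A$.

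*(c).* Scale an equilibrium so that $|K_{ii}|=1$, and perturb it to $(I+X)C$ with $X$ now arbitrary. To first order, the off-diagonal part of $K^t\Sigma-I$ is $L$ applied to the off-diagonal part of $X$, and its diagonal entries are $rX_{ii}$. The derivative of the rule is therefore $(I-\eta L)\oplus(1-r\eta)I$. The separating fixed points are exponentially stable exactly when $0<\eta<2/r$. By (3), the bad one is exponentially stable throughout this range. ∎

### 3.5 Proof of Theorem 6

We may work with the map $\Phi$ of (12), since row scaling does not affect (6). Preimages of null sets are null. So, for almost every $C$, all iterates are defined and have no zero entry. Fix such a $C$.

For nonsingular diagonal $\Lambda$ we have $\Phi(C\Lambda)=\Phi(C)\Lambda^{-p}$, and hence

$$\Phi^t(C\Lambda)=\Phi^t(C)\,\Lambda^{(-p)^t}.$$

Take $\Lambda=\operatorname{diag}(e^{\theta_1},\dots,e^{\theta_n})$, with $\theta$ uniform on $[0,1]^n$. Along the orbit of $C\Lambda$, the logarithm in (6) equals $(-p)^t(\theta_j-\theta_l)$ plus a term independent of $\theta$. The density of $\theta_j-\theta_l$ is at most 1. So (6) fails at time $t$ with probability at most $2n^3/t^2$.

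By the Borel–Cantelli lemma, for almost every $\theta$ it fails only finitely often. Multiplication by $\Lambda$ preserves null sets, so Fubini's theorem gives (6) for almost every initial matrix.

Suppose that such an orbit returns infinitely often to a compact subset of $\mathcal M$. Normalize the rows to unit length. A subsequence converges to a nonsingular matrix, and by (6) each row of this matrix has exactly one nonzero entry. The limit is a good equilibrium. It is exponentially stable, so the whole orbit converges to it. ∎

To see that the other alternative occurs, take $n=2$, $\mathcal K=I$ and $C=\begin{pmatrix}1&e\\f&1\end{pmatrix}$. The map is $(e,f)\mapsto(-f^p,-e^p)$. If $|e|<1<|f|$, both outputs are dominated by the same source at every large time.

## 4 A Numerical Example

The values below are evaluated from the formulas of Section 3.2; they do not come from a simulation.

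Take 31 sources satisfying Model A, and the plane of order 5. The root of $1+5z+5z^2+20z^3$ is $z\approx-0.2073$. Each output contains six sources with gain 1 and twenty-five with gain $z$. If the sources are uncorrelated with equal variances, none supplies as much as 15% of the power of any output. Nevertheless, $E(y_i^2y_k)=0$ for all $i\ne k$.

Here $h_0\approx-0.0302$, $h_1\approx1.2616$ and $h_2\approx-0.2616$. The eigenvalues of $L$, which acts on a space of dimension 930, take the approximate values

$$3,\quad 1.523,\quad 1.200,\quad 0.940,\quad 0.800,\quad 0.477,\quad 0.695\pm1.108\sqrt{-1}.$$

The spectral radius of the derivative of ALGO-C is as follows.

| $\eta$ | good equilibrium | projective plane |
|---|---|---|
| $1/2$ | $0.5$ | $0.86$ |
| $2/3$ | $0.33$ | $1$ |
| $1$ | $0$ | $2$ |

The plane has 372000 automorphisms. Relabelling its points and lines gives $(31!)^2/372000$ distinct bad equilibria, against $31!$ good ones. All of them are exponentially stable for $\eta<2/3$, and all are unstable for $\eta>2/3$. This count says nothing about the sizes of their basins of attraction, which we have not estimated.
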